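# On the Role of the Barrier in the Worst Case Iteration Count of Interior Point Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Interior point algorithms solve a linear program with $n$ variables and input size $L$ in $O(\sqrt n\,L)$ iterations. Bertsimas and Luo asked whether any interior point algorithm needs fewer, and conjectured that the logarithmic barrier is responsible for the factor $\sqrt n$.

We show that a change of barrier removes this factor. Every bounded convex set with a $\nu$-self-concordant barrier has an $O(\nu^4)$-self-concordant barrier, independent of the objective, with the following property. Path following with polynomial extrapolation, started at the analytic center, reaches relative accuracy $\epsilon$ in $O(\log(\nu/\epsilon))$ Newton steps. For a linear program with a bounded feasible region this is $O(L)$ steps.

We also determine the worst case for weighted logarithmic barriers in which no weight is below half the average. We assume straight steps inside a two-sided constant-factor neighborhood of the weighted central path, and $L$ of order between $\log n$ and $\sqrt n$. The worst case is then $\Theta(\sqrt n\,L)$ steps if the weights are chosen before the objective, and $\Theta(L^2)$ steps if they are chosen after it. Both lower bounds hold on networks with two nodes.

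The upper bounds count iterations only. They do not charge for evaluating the barrier or for finding the weights and the starting point, and they do not improve the running time of linear programming.

## 1 Introduction

Karmarkar [6] solved the linear program

$$\textit{minimize}\ \ c'x\qquad \textit{subject to}\ \ Ax=b,\ \ x\ge 0$$

in $O(nL)$ iterations. Renegar [19] reduced the count to $O(\sqrt n\,L)$ by following the central path, and Ye [22] obtained the same count by potential reduction. Nesterov and Nemirovskii [17] extended the bound to $O(\sqrt\nu\log(\nu/\epsilon))$ Newton steps for any self-concordant barrier with parameter $\nu$.

General improvements have since come from lowering $\nu$. The universal barrier [17] and the weights of Lee and Sidford [10] bring it down to about the dimension $d$. This approach stops at $\sqrt d$, because every barrier for a $d$-dimensional polytope has $\nu\ge d$ [17]. For unit capacity flows, Mądry [11] and Kathuria, Liu and Sidford [7] went below the square root by changing the weights of the logarithmic barrier during the run.

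Bertsimas and Luo [3] proved that $O(\sqrt n\,L)$ is tight for several potential reduction algorithms. They asked whether any interior point algorithm does better. They also conjectured that every algorithm whose design or analysis rests on the logarithmic barrier needs $\Omega(\sqrt n\,L)$ iterations. Their discussion leads to two questions.

1. *Is the square root a property of the feasible region, or does some other barrier avoid it?*
2. *How much of it remains if we keep the logarithmic barrier but choose its weights as well as possible?*

The known lower bounds leave both questions open. Todd and Ye [21] proved a bound of order $n^{1/3}$ for long-step primal-dual algorithms. Deza, Nematollahi and Terlaky [4] and Mut and Terlaky [14] came close to $\sqrt n$ for path following, using Klee–Minty cubes with many redundant constraints. These results concern equal weights, as do the network examples in the journal version of [3]. Nesterov and Todd [18] treat general barriers, but count steps of bounded local length. The exponential bounds of [1, 2] use inputs of exponential size, so they do not force any factor in front of $L$.

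Our main result answers the first question. We average the Legendre transform of a given barrier over a range of scalings of its argument. The result defines a new barrier, all of whose central paths are so smooth that the next center can be predicted from the last $O(\log\nu)$ centers. The barrier parameter $t$ can then grow by a constant factor at every Newton step.

We answer the second question with matching upper and lower bounds for path following. For linear programs the three results are as follows.

| Barrier | May depend on | Iterations | Proved in |
|---|---|---|---|
| weighted logarithmic | feasible region | $\Theta(\sqrt n\,L)$ | Theorem 3(a) and [12] |
| weighted logarithmic | region and objective | $\Theta(L^2)$ | Theorems 2 and 3(b) |
| self-concordant, parameter $O(n^4)$ | feasible region | $O(L)$ | Theorem 1 |

The first two rows refer to straight steps, with the weights and neighborhood of Section 2, from a weighted center with duality gap $2^{O(L)}$. Their lower bounds hold for $L$ of order between $\log n$ and $\sqrt n$. The last row assumes a bounded feasible region and starts at its analytic center. It uses polynomial arcs of degree $O(\log n)$, and allowing such arcs in the first two rows lowers our lower bounds by only a factor $O(\log n)$.

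Thus the conjectured bound of [3] holds for path following with weights fixed in advance. It fails if weights and a starting point adapted to the objective are supplied free of charge. To our knowledge, Theorems 1 and 2 are the first worst case bounds on the number of Newton steps for general linear programs that contain no power of the dimension. Neither gives a faster method: the new barrier is evaluated by solving a centering problem, and the weights come from a fixed point theorem.

Section 2 describes the algorithms and the standard facts we use. Section 3 constructs the new barrier, Section 4 the weights, and Section 5 the lower bound examples. Section 6 discusses the results and what they leave open.

We write $'$ for transpose, $\log$ for the natural logarithm, $\mathbf 1$ for the vector of ones, and $x^k$ for the $k$-th iterate. The matrices $X$ and $S$ are diagonal, with diagonals $x$ and $s$. All implied constants are absolute.

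## 2 The barriers and the algorithms

Let $\mathcal K\subseteq\Re^d$ be open and convex. Let $f$ be a $C^3$ function on $\mathcal K$ that has a positive definite Hessian and tends to infinity at the boundary. Put $\|v\|_x=(v'\nabla^2f(x)v)^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm.

The function $f$ is *self-concordant* if $|D^3f(x)[v,v,v]|\le2\|v\|_x^3$ for all $x$ and $v$. It is a *$\nu$-barrier* if also $\|\nabla f(x)\|_x^*\le\sqrt\nu$ for all $x$. The minimizer of a barrier is its *analytic center*. Sets given by equations are regarded as open subsets of their affine hulls.

We use the following properties of self-concordant functions.

**(S1)** If $\rho=\|z-x\|_x<1$, then $z\in\mathcal K$ and $(1-\rho)\|v\|_x\le\|v\|_z\le\|v\|_x/(1-\rho)$ for all $v$.

**(S2)** If $x,z\in\mathcal K$ and $\rho=\|z-x\|_x$, then $(\nabla f(z)-\nabla f(x))'(z-x)\ge\rho^2/(1+\rho)$.

**(S3)** If $f$ is a $\nu$-barrier, then $\nu\ge1$ and $\nabla f(x)'(z-x)\le\nu$ for all $x,z\in\mathcal K$.

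**(S4)** If $z$ minimizes $f$ and $\rho=\|x-z\|_z\le1/8$, then the full Newton step from $x$ gives a point $x^+$ with $\|x^+-z\|_z\le2\rho^2$.

**(S5)** The Legendre transform $f^*(y)=\sup_x(y'x-f(x))$ is finite exactly on $\nabla f(\mathcal K)$ and is self-concordant there. The maps $\nabla f$ and $\nabla f^*$ are inverse to each other, and so are the Hessians at corresponding points.

For (S1)–(S3) see [16, Chapter 4]. Property (S4) follows from [20, Theorem 2.2.3] and (S1). For (S5) see [17, Section 2.4].

Our first algorithm is the barrier method with the extrapolation of Fiacco and McCormick [5]. It takes one Newton step for each value of $t$.

**Algorithm $\mathcal A$** $(\Phi,c,x^0,t_0,h,r)$.

> $x^{-1}=\dots=x^{1-r}=x^0$;
>
> for $k=0,1,2,\dots$ do
>
> $\qquad t_{k+1}=e^h\,t_k$;
>
> $\qquad \hat x=\sum_{i=1}^r(-1)^{i-1}\binom ri x^{k+1-i}$; *(extrapolation)*
>
> $\qquad x^{k+1}=\hat x-\nabla^2\Phi(\hat x)^{-1}\big(t_{k+1}c+\nabla\Phi(\hat x)\big)$; *(Newton step)*

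The point $\hat x$ is the value at $k+1$ of the polynomial of degree less than $r$ through the last $r$ iterates.

For the second algorithm, consider the pair

$$(P)\quad\min\{c'x: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b'y: A'y+s=c,\ s\ge0\},$$

where $A$ is $m\times n$. We assume that there are feasible solutions with $x>0$ and $s>0$. For integer data we define $L$ as in [3]: it is the total bit length of the largest subdeterminant of $A$, the largest entries of $b$ and $c$ (all in absolute value), and $m+n$. Accuracy $2^{-2L}$ suffices for rounding to an exact solution.

We allow the weights

$$\mathcal W=\Big\{w\in\Re^n:\ w_i\ge\tfrac12\ \text{for all } i,\ \ \textstyle\sum_iw_i=n\Big\}.$$

For $w\in\mathcal W$, the function $F_w(x)=-2\sum_iw_i\log x_i$ is a $2n$-barrier. For each $\mu>0$ there is a unique strictly feasible pair with $Xs=\mu w$, and it depends continuously on $\mu w$ [8]. We call it the *$w$-center of level $\mu$*.

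**Definition 1** *A feasible point $x$ belongs to $\mathcal N(w)$ if there are a dual feasible $s$ and a number $\mu>0$, called a level of $x$, such that*

$$\tfrac12\mu w_i\le x_is_i\le2\mu w_i,\qquad i=1,\dots,n.$$

*A trajectory of degree $r$ with $k$ arcs is a continuous curve made of $k$ pieces, each parametrized by a polynomial of degree at most $r$.*

The set $\mathcal N(w)$ contains every feasible point within distance $1/2$ of a $w$-center in the local norm of $F_w$. The short-step algorithm of [12] follows a trajectory of degree one in $\mathcal N(\mathbf 1)$ and halves the gap in $O(\sqrt n)$ steps.

The second algorithm is the weighted form of the algorithm of Kojima, Mizuno and Yoshise [9]. It takes fixed steps against the scaled projected gradient of the potential function $q\log x's-\sum_iw_i\log(x_is_i)$.

**Algorithm $\mathcal B$** $(w,q,\alpha,\mu_0)$.

> let $(x,s)$ be the $w$-center of level $\mu_0$;
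>
> repeat
>
> $\qquad$ solve $A\Delta x=0$, $\ A'\Delta y+\Delta s=0$, $\ S\Delta x+X\Delta s=\dfrac{x's}{q}\,w-Xs$;
>
> $\qquad (x,s)=(x+\alpha\Delta x,\ s+\alpha\Delta s)$;

## 3 On the complexity of Algorithm $\mathcal A$ with an averaged barrier

Let $F$ be a $\nu$-barrier for a bounded set $\mathcal K$, and let $x^0$ be its analytic center. In this section $\|\cdot\|_x$ always refers to $F$. Since $\mathcal K$ is bounded, $F^*$ is finite on all of $\Re^d$. We fix

$$h=\frac1{512},\qquad r=\lceil2\log_2(12\nu)\rceil,\qquad\theta=e^{33rh},\qquad R=6\nu\theta,\qquad M=(\theta R)^2,\qquad\Gamma=2^rR.$$

Since $132h<\frac12\log2$, we have

$$\theta^4\le2^{r/2}\le17\nu. \tag{1}$$

In particular $\theta$, $R$, $M$ and $\Gamma$ are bounded by polynomials in $\nu$.

Let $U=U_1+\dots+U_r$, where the $U_j$ are independent. In the *continuous case* each $U_j$ is uniform on $[0,32h]$. In the *discrete case* each is uniform on $\{0,h,\dots,31h\}$. In both cases $1\le e^U\le\theta$. The *averaged barrier* $\Phi$ is defined by

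$$\Psi(y)=E\big[e^{-U}F^*(e^Uy)\big],\qquad\Phi=M\,\Psi^*. \tag{2}$$

The objective does not appear in this definition.

The analysis has three parts.

1. While $t$ changes by a factor of at most $\theta$, the center and the Hessian of $F$ change by amounts polynomial in $\nu$.
2. This crude estimate is enough to make $\Phi$ self-concordant.
3. Each of the $r$ averagings reduces the extrapolation error by a constant factor. Together they outweigh all the polynomial losses.

**Proposition 1** *Let $x_1=\nabla F^*(t_1y)$ and $x_2=\nabla F^*(t_2y)$, where $0<t_1\le\theta t_2$. Then*

$$\|x_2-x_1\|_{x_1}\le R,\qquad\nabla^2F(x_1)\preceq R^2\,\nabla^2F(x_2).$$

**Proof**

Let $z\in\mathcal K$, let $\rho=\|z-x_1\|_{x_1}$, and let $u$ be the midpoint of $x_1$ and $z$. By (S2),

$$(\nabla F(u)-\nabla F(x_1))'(z-x_1)\ge\frac{\rho^2}{2+\rho}\ge\rho-2.$$

By (S3), $\nabla F(u)'(z-x_1)=2\nabla F(u)'(z-u)\le2\nu$. Therefore

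$$\rho\le2+2\nu+\nabla F(x_1)'(x_1-z).$$

Take $z=x_2+v$ with $\|v\|_{x_2}<1$. This point lies in $\mathcal K$ by (S1). Since $\nabla F(x_1)=(t_1/t_2)\nabla F(x_2)$,

$$\nabla F(x_1)'(x_1-z)=\frac{t_1}{t_2}\big(\nabla F(x_2)'(x_1-x_2)-\nabla F(x_2)'v\big)\le\theta(\nu+\sqrt\nu).$$

Hence $\|x_2+v-x_1\|_{x_1}\le6\nu\theta=R$. The choice $v=0$ gives the first claim. Using $v$ and $-v$ gives $\|v\|_{x_1}\le R$ whenever $\|v\|_{x_2}<1$, which is the second. □

Given an objective $c$, let $z(\tau)=\nabla F^*(-e^\tau c)$ be the minimizer of $e^\tau c'x+F(x)$. Let $H(\tau)=\nabla^2F(z(\tau))$.

**Proposition 2** *The function $\Phi$ is an $M\nu$-barrier for $\mathcal K$ with analytic center $x^0$, and $M\nu\le612\nu^4$. For every $c$ and $\tau$, the minimizer $\bar z(\tau)$ of $Me^\tau c'x+\Phi(x)$ satisfies*

$$\bar z(\tau)=E\,z(\tau+U),\qquad\nabla^2\Phi(\bar z(\tau))=M\Big(E\big[e^UH(\tau+U)^{-1}\big]\Big)^{-1}. \tag{3}$$

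**Proof**

Since $U$ is bounded, we may differentiate under the expectation:

$$\nabla\Psi(y)=E\,\nabla F^*(e^Uy),\qquad\nabla^2\Psi(y)=E\big[e^U\nabla^2F^*(e^Uy)\big].$$

Fix $y$ and $v$. Put $a(u)=v'\nabla^2F^*(e^uy)v$ and $Q=E[e^Ua(U)]=v'\nabla^2\Psi(y)v$. By Proposition 1 and (S5), any two values of $a$ on the support of $U$ differ by a factor of at most $R^2$. Thus $a(U)\le R^2Q$. Since $F^*$ is self-concordant,

$$|D^3\Psi(y)[v,v,v]|\le2E\big[e^{2U}a(U)^{3/2}\big]\le2\theta R\,Q^{3/2}=2\sqrt M\,Q^{3/2}.$$

It follows that $M\Psi$ is self-concordant on $\Re^d$, and so is $y\mapsto M\Psi(y/M)$. The Legendre transform of the latter function is $\Phi$. By (S5), $\Phi$ is self-concordant on its domain, which is $\nabla\Psi(\Re^d)$.

This domain is contained in $\mathcal K$, because $\nabla\Psi(y)$ is an average over a compact subset of $\mathcal K$. Conversely, let $x\in\mathcal K$. The inequality $F^*(e^Uy)\ge e^Uy'x-F(x)$ gives $\Psi^*(x)\le E[e^{-U}]F(x)<\infty$. So the domain is $\mathcal K$.

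At $x=\nabla\Psi(y)$ we have $\nabla\Phi(x)=My$ and $\nabla^2\Phi(x)=M\nabla^2\Psi(y)^{-1}$. Consequently

$$\nabla\Phi(x)'\,\nabla^2\Phi(x)^{-1}\nabla\Phi(x)=M\,E\Big[e^{-U}(e^Uy)'\,\nabla^2F^*(e^Uy)\,(e^Uy)\Big]\le M\nu.$$

By (1), $M\nu=36\nu^3\theta^4\le612\nu^4$. Taking $y=0$ identifies the analytic center, and taking $y=-e^\tau c$ gives (3). □

We write $|v|_\tau$ for the local norm of $\Phi$ at $\bar z(\tau)$.

**Proposition 3** *For every $c$ and $\tau$, and every $\sigma\in[\tau-rh,\tau]$, the following hold.*

*a) $|v|_\tau\le R\,|v|_\sigma$ for all $v$.*

*b) $\big|\sum_{i=0}^r(-1)^i\binom ri\,\bar z(\tau-ih)\big|_\tau\le\dfrac1{16\Gamma}$.*

*c) In the continuous case, the $r$-th derivative satisfies $h^r\,|\bar z^{(r)}(\sigma)|_\tau\le\dfrac1{16\Gamma}$.*

**Proof**

Proposition 1 gives $H(\tau+U)\preceq R^2H(\sigma+U)$. Substituting this in (3) proves (a).

Similarly, $H(\tau+U)\preceq R^2H(\tau)$ and $e^U\ge1$ give $|v|_\tau\le\sqrt M\,R\,\|v\|_{z(\tau)}$. By the first claim of Proposition 1,

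$$|z(\tau+u)-z(\tau)|_\tau\le\sqrt M\,R^2=\theta R^3\qquad\text{for }|u|\le32rh. \tag{4}$$

Let $\kappa$ be the law of $U_1$ minus the law of $U_1-h$. In both cases this signed measure has mass $0$, total variation $2/32$, and support in $[-h,32h]$. Its $r$-fold convolution $\kappa^{*r}$ therefore has mass $0$, total variation at most $16^{-r}$, and support in $[-rh,32rh]$. By (3),

$$\sum_{i=0}^r(-1)^i\binom ri\bar z(\tau-ih)=\int z(\tau+u)\,d\kappa^{*r}(u)=\int\big(z(\tau+u)-z(\tau)\big)\,d\kappa^{*r}(u).$$

By (4), the norm of this vector is at most $16^{-r}\theta R^3$. Part (b) follows, since

$$16\Gamma\cdot16^{-r}\theta R^3=8^{-r}(12\nu)^4\theta^5\le8^{-r}\,4^r\,2^r=1.$$

In the continuous case, differentiating an average over an interval gives a difference quotient. Doing this $r$ times, we obtain

$$h^r\bar z^{(r)}(\sigma)=32^{-r}\sum_{i=0}^r(-1)^{r-i}\binom ri z(\sigma+32ih).$$

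These coefficients sum to $0$, and their absolute values sum to $16^{-r}$. The same estimate proves (c). □

**Theorem 1** *Let $F$ be a $\nu$-barrier for a bounded convex set $\mathcal K$, with analytic center $x^0$. Let $\Phi$ be the $O(\nu^4)$-barrier (2). For $c\ne0$ put $c^*=\inf_{\mathcal K}c'x$, and run Algorithm $\mathcal A$ with the above $h$ and $r$ and with*

$$t_0=\frac{\sqrt M}{32\,\Gamma^2\theta\,\|c\|^*_{x^0}}.$$

*Then all points generated lie in $\mathcal K$. For every $\epsilon\in(0,\frac12]$,*

$$c'x^k-c^*\le\epsilon\,(c'x^0-c^*)$$

*after $k=O(\log(\nu/\epsilon))$ Newton steps.*

*In the continuous case, moreover, the extrapolating arcs and the Newton steps form a trajectory of degree less than $r$ that stays within local distance $1/8$ of the central path of $\Phi$.*

**Proof**

Write $t_k=Me^{\tau_k}$, where $\tau_k=\tau_0+kh$ for all integers $k$. Put $\delta=1/(16\Gamma^2)$. We show by induction that

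$$|x^k-\bar z(\tau_k)|_{\tau_k}\le\delta\qquad\text{for all }k\ge1-r. \tag{5}$$

First let $k\le0$, so that $x^k=x^0$. By the choice of $t_0$,

$$e^{\tau_k+U}\|c\|^*_{x^0}\le\lambda,\qquad\text{where }\lambda=\frac{\delta}{2\sqrt M}\le\frac14.$$

Since $\nabla F(x^0)=0$, property (S2) gives

$$\|z(\tau_k+U)-x^0\|_{x^0}\le\frac{\lambda}{1-\lambda}\le\frac43\lambda\le\frac13.$$

By (S1), $H(\tau_k+U)\preceq\frac94\nabla^2F(x^0)$. Hence (3) gives $|x^0-\bar z(\tau_k)|_{\tau_k}\le\frac32\sqrt M\cdot\frac43\lambda=\delta$.

Now assume (5) up to index $k\ge0$. The extrapolated point satisfies

$$\hat x-\bar z(\tau_{k+1})=\sum_{i=1}^r(-1)^{i-1}\binom ri\big(x^{k+1-i}-\bar z(\tau_{k+1-i})\big)-\sum_{i=0}^r(-1)^i\binom ri\bar z(\tau_{k+1-i}).$$

By Proposition 3(a) and (b),

$$|\hat x-\bar z(\tau_{k+1})|_{\tau_{k+1}}\le2^rR\,\delta+\frac1{16\Gamma}=\frac1{8\Gamma}\le\frac18. \tag{6}$$

So $\hat x\in\mathcal K$. By (S4), the Newton step leaves an error of at most $2/(8\Gamma)^2=\delta/2$. This proves (5).

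By (S3), $c'z(\tau)-c^*\le\nu e^{-\tau}$. Since $U\ge0$, the same bound holds for $\bar z(\tau)$. The gradient of $\Phi$ at $\bar z(\tau_k)$ is $-Me^{\tau_k}c$, and its dual norm is at most $\sqrt{M\nu}$. Therefore

$$c'x^k-c^*\le\nu e^{-\tau_k}+\frac{\sqrt{M\nu}\,\delta}{Me^{\tau_k}}\le2\nu e^{-\tau_k}=64\,\nu\,\Gamma^2\theta\sqrt M\,\|c\|^*_{x^0}\,e^{-kh}.$$

By (S1), $\|c\|^*_{x^0}\le c'x^0-c^*$. The factor $64\nu\Gamma^2\theta\sqrt M$ is bounded by a polynomial in $\nu$, and $h$ is a constant. The iteration bound follows.

For the last statement, let $p$ be the polynomial of degree less than $r$ with $p(\tau_j)=x^j$ for $k-r<j\le k$. Let $\bar p$ interpolate $\bar z$ at the same nodes, and let $\tau\in[\tau_k,\tau_{k+1}]$.

The product of the distances from $\tau$ to the nodes is at most $r!\,h^r$. Apply the interpolation remainder formula to each linear functional of $\bar z$. Proposition 3(c) then gives $|\bar p(\tau)-\bar z(\tau)|_\tau\le1/(16\Gamma)$.

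The Lagrange basis polynomials increase in absolute value to the right of the nodes. So their absolute values at $\tau$ sum to at most $2^r$, and $|p(\tau)-\bar p(\tau)|_\tau\le2^rR\delta$. Thus the bound (6) holds along the whole arc. Finally, the Newton step joins two points in the ball of radius $1/8$ about $\bar z(\tau_{k+1})$, so it stays in that ball. □

**Corollary 1** *a) Every bounded open convex set in $\Re^d$ has an $O(d^4)$-barrier with which Algorithm $\mathcal A$, started at the analytic center, minimizes every linear function to relative accuracy $\epsilon$ in $O(\log(d/\epsilon))$ Newton steps.*

*b) Suppose the feasible region of $(P)$ is bounded. It has an $O(n^4)$-barrier, independent of $c$, with which Algorithm $\mathcal A$, started at the analytic center, reaches accuracy $2^{-2L}$ in $O(L)$ Newton steps.*

**Proof**

For (a), take for $F$ the universal barrier, which has $\nu=O(d)$ [17, Section 2.5]. For (b), take $F=-\sum_i\log x_i$, and note that $\log n\le L$ and $c'x^0-c^*\le2^{O(L)}$. □

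In the discrete case the barrier has a finite description. With $\pi_j=\Pr(U=jh)$,

$$\Phi(x)=M\min\Big\{\sum_{j=0}^{31r}\pi_je^{-jh}F(x_j):\ \sum_{j=0}^{31r}\pi_jx_j=x,\ \ x_j\in\mathcal K\Big\}. \tag{7}$$

Indeed, if $x=\nabla\Psi(y)$, the points $x_j=\nabla F^*(e^{jh}y)$ are feasible, satisfy the Lagrange conditions, and give the sum the value $y'x-\Psi(y)$. They also determine $\nabla\Phi(x)$ and $\nabla^2\Phi(x)$, by the formulas in the proof of Proposition 2.

Problem (7) involves $O(\log\nu)$ copies of $\mathcal K$, and its objective becomes self-concordant when multiplied by $32^r\theta$. Damped Newton steps from $x_j=x$ therefore reach quadratic convergence after a number of steps polynomial in $\nu$ and $F(x)-F(x^0)$. Exact evaluation is not needed, since the induction (5) tolerates an additional error of $\delta/2$ in each iterate.

## 4 On the complexity of Algorithm $\mathcal B$ with weights that depend on the objective

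We now keep the logarithmic barrier, so that an iteration solves one ordinary Newton system. The usual analysis bounds a weighted *average* of the squared relative changes of the variables, whereas the step size is limited by their *maximum*. We look for weights at which the maximum, accumulated over the whole run, does not exceed the average.

Fix $q\ge2n$, $\mu_0>0$ and $0<\alpha\le1/4$. To have a run that is defined for every $w\in\mathcal W$, we shorten the steps when necessary. Start with $\phi^0=0\in\Re^n$. At iteration $k$, compute the direction of Algorithm $\mathcal B$ and put

$$D_i^k=\Big(\frac{\Delta x_i}{x_i}\Big)^2+\Big(\frac{\Delta s_i}{s_i}\Big)^2,\qquad\alpha_k^2=\min\Big\{\alpha^2,\ \frac{\frac12-\|\phi^k\|_\infty}{1+\|D^k\|_\infty}\Big\},\qquad\phi^{k+1}=\phi^k+\alpha_k^2D^k. \tag{8}$$

Then move with step size $\alpha_k>0$. We call this the *guarded run*.

By induction $\|\phi^k\|_\infty<1/2$. In particular $\alpha_k^2D_i^k<1/2$, so the iterates remain strictly feasible. Every quantity in the guarded run is a continuous function of $w$.

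The next estimate accumulates second order errors, as in the fixed step analysis of Monteiro, Adler and Resende [13].

**Proposition 4** *In the guarded run, let $\mu_k=(x^k)'s^k/n$ and $\rho_i^k=x_i^ks_i^k/(\mu_kw_i)$. Then*

$$\mu_{k+1}\le\Big(1-\frac{\alpha_k}2\Big)\mu_k,\qquad|\rho_i^k-1|\le\phi_i^k,\qquad w'D^k\le2n.$$

*The segments between consecutive primal iterates lie in $\mathcal N(w)$.*

**Proof**

Put $\beta=n/q\le1/2$, $\xi_i=\Delta x_i/x_i$ and $\eta_i=\Delta s_i/s_i$. A step of size $a\le\alpha_k$ replaces $x_is_i$ by

$$(1-a)x_is_i+a\beta\mu_kw_i+a^2x_is_i\,\xi_i\eta_i.$$

Since $\Delta x'\Delta s=0$ and $\sum_iw_i=n$, the step multiplies $\mu_k$ by $1-a+a\beta$. This proves the first claim. It also shows that $\rho_i^k-1$ is replaced by

$$\frac{(1-a)(\rho_i^k-1)+a^2\rho_i^k\,\xi_i\eta_i}{1-a+a\beta}. \tag{9}$$

Suppose that $|\rho_i^k-1|\le\phi_i^k$, which holds for $k=0$. Then $\rho_i^k\le3/2$. Also $|\xi_i\eta_i|\le D_i^k/2$, and the denominator of (9) is at least $1-a\ge3/4$. So (9) has absolute value at most $\phi_i^k+a^2D_i^k\le\phi_i^{k+1}<1/2$. This proves the second claim and the statement about segments.

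Finally, $\xi_i+\eta_i=\beta/\rho_i^k-1\in[-1,0]$. Using $\Delta x'\Delta s=0$ again,

$$\frac{\mu_k}2\,w'D^k\le\sum_ix_is_i(\xi_i^2+\eta_i^2)=\sum_ix_is_i(\xi_i+\eta_i)^2\le n\mu_k.\qquad\square$$

**Theorem 2** *Let $(P)$ and $(D)$ be strictly feasible. For every $q\ge2n$, every $\mu_0>0$ and every integer $\ell\ge1$, there is a $w\in\mathcal W$, depending on all these data, with the following property. Algorithm $\mathcal B$ with the fixed step size $\alpha=1/(64\ell)$ stays in $\mathcal N(w)$ and reduces the duality gap by a factor of at least $e^\ell$ in $128\,\ell^2$ iterations.*

*In particular, from a gap of $2^{O(L)}$ it reaches a gap of $2^{-2L}$ in $O(L^2)$ iterations.*

**Proof**

Let $N=128\ell^2$. For $\lambda$ in the unit simplex of $\Re^n$, put $w=(\mathbf 1+n\lambda)/2\in\mathcal W$. Let $\phi(\lambda)$ be the vector $\phi^N$ of the guarded run with these weights. Since $\lambda_i\le2w_i/n$, Proposition 4 gives

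$$\lambda'\phi(\lambda)\le4N\alpha^2=\frac18\qquad\text{for every }\lambda. \tag{10}$$

We use the map of Nash [15]. Let $d_i(\lambda)=\max\{0,\ \phi_i(\lambda)-\lambda'\phi(\lambda)\}$. The continuous map

$$\lambda\mapsto\frac{\lambda+d(\lambda)}{1+\mathbf 1'd(\lambda)}$$

sends the simplex into itself, so it has a fixed point by Brouwer's theorem. At that point $d=(\mathbf 1'd)\lambda$. Some index with $\lambda_i>0$ has $\phi_i\le\lambda'\phi$, and hence $d_i=0$. Therefore $d=0$, and (10) gives $\|\phi^N\|_\infty\le1/8$.

For these weights no step is shortened. Indeed, if $\alpha_k<\alpha$ for some $k<N$, then (8) would give

$$\frac12=\|\phi^k\|_\infty+\alpha_k^2+\alpha_k^2\|D^k\|_\infty\le\frac18+\alpha^2+\frac18,$$

which is false. So the first $N$ iterations of the guarded run are those of Algorithm $\mathcal B$. They multiply the gap by at most $(1-\alpha/2)^N\le e^{-\ell}$. □

## 5 On lower bounds for weighted logarithmic barriers

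One family of networks gives both lower bounds. As in [4], a large group of constraints steers the central path. Here that group drives a price through the costs of a sequence of arcs, and the arcs must empty one at a time.

Let $\Lambda\ge30$, $T\ge1$ and $g\ge1$ be integers, and put $N=\Lambda T$ and $B=2^\Lambda T$. Assume that

$$\Lambda g\ge2^{22}\,T,\qquad n\ge4Ng. \tag{11}$$

Let $\gamma_1<\dots<\gamma_N$ be the numbers $2^l(T+i)$ with $0\le l<\Lambda$ and $0\le i<T$, and let $\gamma_{N+1}=B$. The differences $u_j=\gamma_{j+1}-\gamma_j$ are powers of two and satisfy

$$\frac{\gamma_j}{2T}\le u_j\le\gamma_j. \tag{12}$$

The network has two nodes. There are $N$ groups of $g$ forward arcs, and an arc $a$ in group $j$ has capacity $u(a)=u_j$. There are also $n-2Ng\ge n/2$ backward arcs, with no capacity bound and zero cost. The minimum cost circulation problem is

$$\begin{aligned}(P_1)\quad\textit{minimize}\quad&\textstyle\sum_ac_ax_a\\ \textit{subject to}\quad&x_a+\bar x_a=u(a)\quad\text{for every forward arc }a\\ &\textstyle\sum_ax_a-\sum_lv_l=0\\ &x_a,\ \bar x_a,\ v_l\ge0.\end{aligned}$$

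It has $n$ variables, a bounded feasible region and a totally unimodular matrix.

Given $w\in\mathcal W$, let $\omega_a$ be the sum of the weights of $x_a$ and $\bar x_a$, divided by $n$. Thus $\sum_a\omega_a\le1$. In each group $j$ select an arc $a_j$ with the least $\omega_a$, and give it cost $\gamma_j$. Give all other forward arcs cost $B$. The optimal value is $0$. When $g=1$, the costs do not depend on $w$.

Let $p$ be the dual variable of the conservation equation. Every backward arc has dual slack $p$. The dual slacks of $x_a$ and $\bar x_a$ satisfy $s_a-\bar s_a=c_a-p$. We write $f=\sum_ax_a=\sum_lv_l$ for the total flow.

**Proposition 5** *Consider a point of $\mathcal N(w)$, with a dual solution and a level $\mu$ as in Definition 1.*

*a) Every forward arc satisfies $x_a(c_a-p)\le16pf\omega_a$ and $\bar x_a(p-c_a)\le16pf\omega_a$.*

*b) If $f\le B$, then $f\le132p$.*

*c) If $n\mu\ge B^2$, then $f\ge B/66$.*

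**Proof**

The backward arcs have total weight at least $n/4$. Summing the lower bounds of Definition 1 over them gives $pf\ge n\mu/8$. The upper bounds then give $x_as_a\le16pf\omega_a$ and $\bar x_a\bar s_a\le16pf\omega_a$. Since $s_a\ge c_a-p$ and $\bar s_a\ge p-c_a$, part (a) follows.

For (b) we may assume that $33p<B$. By (a), the arcs with $c_a>33p$ carry at most $f/2$ in total. The remaining forward arcs are selected arcs with $\gamma_j\le33p$. By (12) their total capacity is at most $66p$. Hence $f/2\le66p$.

For (c), if $p<2B$ then $f\ge B^2/(8p)>B/16$. If $p\ge2B$, then $p-c_a\ge p/2$ for every forward arc, and (a) gives $\sum_a\bar x_a\le32f$. The total capacity is then at most $33f$. It is also at least $B-T\ge B/2$. □

Call $j$ *good* if $\omega_{a_j}\le2^{-20}T^{-2}$ and $\gamma_j\le2^{-15}B$. We have $\sum_j\omega_{a_j}\le1/g$, and $4/(Ng)\le2^{-20}T^{-2}$ by (11). So at most $N/4$ indices violate the first condition. At most $15T\le N/2$ violate the second. Hence at least $N/4$ indices are good.

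For a good $j$, let $Z_j$ be the set of points of $\mathcal N(w)$ at which

$$f\le264\gamma_j\qquad\text{and}\qquad\frac{u_j}3\le x_{a_j}\le\frac{2u_j}3.$$

**Proposition 6** *a) If $j$ is good, then $x_{a_j}>2u_j/3$ at every point of $\mathcal N(w)$ with $f=264\gamma_j$.*

*b) The sets $Z_j$ are pairwise disjoint.*

**Proof**

If $j$ is good and $f\le264\gamma_j$, then (12) gives

$$16f\omega_{a_j}\le8448\cdot2^{-20}\,\frac{u_j}T\le\frac{u_j}{100T}.$$

By Proposition 5(a),

$$x_{a_j}(\gamma_j-p)\le\frac{p\,u_j}{100T},\qquad\bar x_{a_j}(p-\gamma_j)\le\frac{p\,u_j}{100T}. \tag{13}$$

If $f=264\gamma_j$, then $f\le B$, and Proposition 5(b) gives $p\ge2\gamma_j$. By (13), $\bar x_{a_j}\le u_j/50$. This proves (a).

At a point of $Z_j$, (13) gives $|p-\gamma_j|\le0.03\,p/T$. Suppose a point lies in both $Z_i$ and $Z_j$, with $i<j$. Using the same dual solution for both indices, we obtain

$$\frac{\gamma_j}{\gamma_i}\le\frac{1+0.03/T}{1-0.03/T}<1+\frac1{2T}.$$

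This contradicts (12). □

**Proposition 7** *Every trajectory of degree $r$ in $\mathcal N(w)$ from a point of level $\mu\ge B^2/n$ to a point of cost at most $1/4$ has at least $N/(19r)$ arcs.*

**Proof**

Suppose the trajectory has $k$ arcs. Write each arc as a polynomial on $[-1,1]$, and substitute $-\cos\vartheta$ for its argument, with $0\le\vartheta\le\pi$. This parametrizes the trajectory by an interval of length $k\pi$.

On each arc, $2x_{a_j}/u_j-1$ is a trigonometric polynomial of degree at most $r$ with values in $[-1,1]$. By Bernstein's inequality, its derivative is at most $r$ in absolute value.

Let $j$ be good. At the start, $f\ge B/66>264\gamma_j$ by Proposition 5(c). At the end $f\le1/4$, because all forward costs are at least $1$. So there is a last time at which $f=264\gamma_j$, and $f<264\gamma_j$ afterwards.

At that time $x_{a_j}>2u_j/3$ by Proposition 6(a), while at the end $x_{a_j}<u_j/3$. Hence there is an interval during which the trajectory lies in $Z_j$ and $x_{a_j}$ falls from $2u_j/3$ to $u_j/3$. This interval has length at least $2/(3r)$.

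By Proposition 6(b) these intervals are disjoint. Therefore $k\pi\ge\frac N4\cdot\frac2{3r}$, which gives the claim. □

**Theorem 3** *Let $\Lambda$ be a sufficiently large integer, and let $\log_2n\le\Lambda\le\sqrt n$. Consider trajectories of degree $r$ in $\mathcal N(w)$ from a point of level at least $4^\Lambda$ to a point whose cost is within $1/4$ of the optimum.*

*a) There is a two-node network, giving a linear program with $n$ variables, such that for every $w\in\mathcal W$ some integer costs make $L=\Theta(\Lambda)$ and force every such trajectory to have $\Omega(\sqrt n\,L/r)$ arcs.*

*b) There is a two-node network with integer costs, giving a linear program with $n$ variables and $L=\Theta(\Lambda)$, such that for every $w\in\mathcal W$ every such trajectory has $\Omega(L^2/r)$ arcs.*

**Proof**

Let $\Lambda\ge2^{22}$.

For (a), take $T=\lfloor2^{-13}\sqrt n\rfloor$ and $g=\lfloor n/(4\Lambda T)\rfloor$. Then $T\ge1$, $g\ge1$ and $\Lambda g\ge n/(8T)\ge2^{23}T$. So (11) holds, and $N=\Omega(\sqrt n\,\Lambda)$.

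For (b), take $g=1$ and $T=\lfloor2^{-22}\Lambda\rfloor$. Again (11) holds, and $N=\Omega(\Lambda^2)$.

In both cases $T^2\le n$, so $4^\Lambda\ge B^2/n$. The matrix is totally unimodular, the largest capacity is $2^{\Lambda-1}$, and the costs are at most $2^\Lambda\sqrt n$. Since $\log_2n\le\Lambda$, we have $L=\Theta(\Lambda)$. Proposition 7 completes the proof. □

With $r=1$, part (a) matches the short-step bound and part (b) matches Theorem 2.

Part (a) also shows that extrapolation alone does not account for Theorem 1. On these polytopes, with arcs of degree $O(\log n)$, every $F_w$ requires $\Omega(\sqrt n\,L/\log n)$ arcs for some objective. The continuous averaged barrier requires $O(L)$ arcs for every objective.

## 6 Reflections

The three theorems give one account of the factor $\sqrt n$. In problem $(P_1)$, about $n$ logarithmic terms act together on a single lightly weighted arc. They move it across most of its range while $\mu$ changes by a relative amount of order $1/\sqrt n$. The objective can line up such arcs one after another.

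There are two ways to prevent this. If the objective is known, more weight can be put on the arcs that will be moved. The total weight must be shared among all the turns of the path, which is why the count is $L^2$ and not $L$. If the objective is not known, the barrier can spread each turn over a range of values of $\mu$. That is the effect of the average in (2).

The reduction in iterations has a price. By (7), a point of the new central path combines points of the old path that lie further ahead, and evaluating $\Phi$ has to find them. Theorem 1 is therefore a result about barriers and Newton's method, of the same kind as the existence of the universal barrier. It shows that no power of the dimension can be a lower bound for path following with all barriers of polynomial parameter, once extrapolation of logarithmic degree is allowed. It does not settle the further question in [3] of whether $\sqrt n\,L$ is inherent in linear programming as a computational problem.

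We leave three problems open.

1. Can the parameter $O(\nu^4)$ in Theorem 1 be reduced to $O(\nu)$? Can the extrapolation be replaced by a line search along the Newton direction?
2. For which classes of problems can the averaged barrier, or the weights of Theorem 2, be approximated at the cost of a few linear systems? Network flows are a natural first case.
3. Does Theorem 3 extend to algorithms that leave $\mathcal N(w)$, as potential reduction with line searches may do, and does part (a) extend to $L$ larger than $\sqrt n$?

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, (2018), "Log-barrier interior point methods are not strongly polynomial", *SIAM J. Applied Algebra and Geometry*, **2**, 140-178.

[2] X. Allamigeon, S. Gaubert and N. Vandame, (2022), "No self-concordant barrier interior point method is strongly polynomial", *Proc. 54th ACM Symposium on Theory of Computing*.

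[3] D. Bertsimas and X. Luo, (1993), "On the worst case complexity of potential reduction algorithms for linear programming", MIT Sloan Working Paper 3558-93. Journal version: (1997), *Mathematical Programming*, **77**, 321-333.

[4] A. Deza, E. Nematollahi and T. Terlaky, (2008), "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds", *Mathematical Programming*, **113**, 1-14.

[5] A. V. Fiacco and G. P. McCormick, (1968), *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley.

[6] N. Karmarkar, (1984), "A new polynomial-time algorithm for linear programming", *Combinatorica*, **4**, 373-395.

[7] T. Kathuria, Y. P. Liu and A. Sidford, (2020), "Unit capacity maxflow in almost $O(m^{4/3})$ time", *Proc. 61st IEEE Symposium on Foundations of Computer Science*.

[8] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, (1991), *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science **538**, Springer.

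[9] M. Kojima, S. Mizuno and A. Yoshise, (1991), "An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems", *Mathematical Programming*, **50**, 331-342.

[10] Y. T. Lee and A. Sidford, (2014), "Path finding methods for linear programming: solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow", *Proc. 55th IEEE Symposium on Foundations of Computer Science*.

[11] A. Mądry, (2013), "Navigating central path with electrical flows: from flows to matchings, and back", *Proc. 54th IEEE Symposium on Foundations of Computer Science*.

[12] R. D. C. Monteiro and I. Adler, (1989), "Interior path following primal-dual algorithms. Part I: linear programming", *Mathematical Programming*, **44**, 27-41.

[13] R. D. C. Monteiro, I. Adler and M. G. C. Resende, (1990), "A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension", *Mathematics of Operations Research*, **15**, 191-214.

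[14] M. Mut and T. Terlaky, (2014), "A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes", technical report, Lehigh University.

[15] J. Nash, (1951), "Non-cooperative games", *Annals of Mathematics*, **54**, 286-295.

[16] Yu. Nesterov, (2004), *Introductory Lectures on Convex Optimization*, Kluwer.

[17] Yu. Nesterov and A. Nemirovskii, (1994), *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM.

[18] Yu. Nesterov and M. J. Todd, (2002), "On the Riemannian geometry defined by self-concordant barriers and interior-point methods", *Foundations of Computational Mathematics*, **2**, 333-361.

[19] J. Renegar, (1988), "A polynomial-time algorithm, based on Newton's method, for linear programming", *Mathematical Programming*, **40**, 59-93.

[20] J. Renegar, (2001), *A Mathematical View of Interior-Point Methods in Convex Optimization*, SIAM.

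[21] M. J. Todd and Y. Ye, (1996), "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Annals of Operations Research*, **62**, 233-252.

[22] Y. Ye, (1991), "An $O(n^3L)$ potential reduction algorithm for linear programming", *Mathematical Programming*, **50**, 239-258.
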